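# Rounds needed for resource allocation on sparse graphs: a sharp lower bound and an optimality transition for message passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource allocation with quadratic cost and Gaussian capacities of mean $m>0$ is studied on random networks of fixed connectivity $c\ge3$, in the large system limit. The smallest mean square error in the currents attainable in $t$ rounds of communication is determined up to a constant factor, as is the error of min-sum message passing started from zero. When the saturated nodes do not percolate, no distributed algorithm can save more than a bounded number of rounds over message passing, whatever the required accuracy. Optimality is lost strictly inside the percolating phase. As $m\to0$, the best algorithm is faster by a factor of order $1/(m\sqrt{\ln(1/m)})$, and it need not know $m$.

## I. INTRODUCTION

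Message passing solves global optimization problems through exchanges between neighbors. Its running time has two sources: information must travel, and the algorithm may use that information inefficiently. Separating the two requires a lower bound that holds for every distributed algorithm.

Wong and Saad [1,2] developed message passing and price iteration for a network whose nodes exchange currents to remove their deficits. They found numerically that the cavity recursion slows down as the average capacity decreases. They also reported a cusp in the relaxation rate of the energy, which they tentatively attributed to percolation. This leaves open whether the slowdown belongs to the problem or to the algorithm.

Later work established convergence of min-sum for classes of convex problems [3] and for linear flow problems [4]. Closest to our setting, Rebeschini and Tatikonda expressed the sensitivity of equality-constrained flows through Green functions, obtaining upper bounds on its decay [5], and analyzed min-sum for electrical flows [6]. With inequality constraints, the relevant Green function lives on a random set that is itself determined by the optimum. The quadratic problem is also the divisible sandpile [7], whose random walk representation [8] and percolation on $\mathbb Z^d$ [9] have been studied recently. We know of no earlier lower bound for all distributed algorithms that matches the convergence rate in this model.

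In this paper we show that two response rates, $\lambda_1$ and $\lambda_2$, answer the question for quadratic cost and Gaussian capacities. The best possible error after $t$ rounds has order $\lambda_2^t$, while that of message passing has order $\sum_{s\le t}\lambda_2^s\lambda_1^{2(t-s)}$. Message passing is therefore optimal up to a constant factor exactly when $\lambda_1^2<\lambda_2$, a condition of Kesten–Stigum type [10]. (A dichotomy of this type has also been studied in node classification [11].) The main difficulty is that these errors come from exponentially rare paths of correlated saturated nodes, on which we must condition without losing more than a constant factor.

Section II defines the model and Section III the response rates. The lower bound is derived in Section IV and compared with message passing in Section V. Sections VI and VII treat the transition and the low capacity limit, and Section VIII the case of unknown mean. Longer arguments are given in the appendices.

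## II. THE MODEL

The network is a uniformly random $c$-regular graph on $N$ nodes, with $c\ge3$. Put $b=c-1$ and $\gamma=c-2\sqrt b>0$. The capacities $\Lambda_i$ are independent Gaussians of mean $m>0$ and variance 1. The currents $y_{ij}=-y_{ji}$ minimize $\sum_{(ij)}y_{ij}^2/2$ subject to $r_i\equiv\Lambda_i+\sum_{j\sim i}y_{ij}\ge0$.

Write $h=-\Lambda$, and let $u$ be minus the chemical potential of [1]. With $(Lu)_i=cu_i-\sum_{j\sim i}u_j$, the optimality conditions are $y_{ij}=u_i-u_j$, $u\ge0$, $r=Lu-h\ge0$ and $u_ir_i=0$. The conditions on $u$ are equivalent to
$$u_i=\frac1c\Big(h_i+\sum_{j\sim i}u_j\Big)^+.\tag{1}$$
A node is *saturated* if $u_i>0$. *Price iteration* applies Eq. (1) synchronously from zero; we denote its iterates by $p^t$.

*Message passing* will mean the zero temperature recursion of [1], with whole functions as messages and $F^{-1}=0$:
$$F^t_{j\to i}(y)=\min_{\sum_k y_k-y+\Lambda_j\ge0}\ \sum_{k\sim j,\,k\ne i}\Big[F^{t-1}_{k\to j}(y_k)+\frac{y_k^2}2\Big].\tag{2}$$
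Its output minimizes $F^t_{j\to i}(y)+F^t_{i\to j}(-y)+y^2/2$.

For a link $(ij)$, let $|x|$ be the distance of $x$ from $\{i,j\}$, and let $B_t=\{x:|x|\le t\}$. A *$t$-round algorithm* estimates $y_{ij}$ from the capacities in $B_t$. It may also use $m$, the whole graph and shared randomness. Message size and computation are unrestricted. This class includes synchronous versions of all the algorithms in [1].

The error $\Delta(t)$ is the upper limit, as $N\to\infty$, of the expected squared error per link. If the empirical mean capacity is below $m/2$ or the spectral gap is below $\gamma/2$, we set the target currents to zero. This event has vanishing probability [12] and includes all infeasible instances. We write $\Delta_{\rm opt}(t)$ for the infimum over all $t$-round algorithms and $\Delta_{\rm MP}(t)$ for the error of message passing.

Positive constants such as $C$ and $\epsilon$ depend only on $c$ and $m$ unless stated otherwise. The relation $A\asymp B$ means $C^{-1}B\le A\le CB$.

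## III. RESPONSE ON THE BETHE LATTICE

We work on the infinite $c$-regular tree $\mathbb T$; Appendix D justifies this limit. We use the Gaussian Poincaré, concentration and isoperimetric inequalities, and Harris' inequality that increasing functions of independent variables are nonnegatively correlated [13]. We also use the following fact [14]. If a square integrable field $v$ is an automorphism-equivariant function of $h$, then its correlation across a link is at most $2\sqrt b/c$. Equivalently,
$$\mathbb E[v_x(Lv)_x]\ge\gamma\operatorname{Var}v_x.\tag{3}$$

### A. Green functions and potentials

For $Z\subset\mathbb T$, let $G_Z(x,w)$ be the total weight of walks from $x$ to $w$ inside $Z$, an $n$-step walk having weight $c^{-n-1}$. It increases with $Z$, and equals $L_Z^{-1}$ for finite $Z$. It vanishes unless $Z$ contains the path from $x$ to $w$, in which case
$$c^{-d(x,w)-1}\le G_Z(x,w)\le G_{\mathbb T}(x,w)=gb^{-d(x,w)},\qquad g=\frac b{b^2-1}<1.\tag{4}$$
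The operator $G_{\mathbb T}$ has $\ell^2$ norm $1/\gamma$. Let $v$ lie on the path, with neighbors $v^\pm$ along it. Splitting walks at their first and last visits to $v$ gives
$$G_Z(x,w)=G_{Z\setminus v}(x,v^-)\,G_Z(v,v)\,G_{Z\setminus v}(v^+,w),\tag{5}$$
where an outer factor is 1 if $v$ is that endpoint. For finite $Z$, $z\in Z$ and any function $\varphi$,
$$\varphi_z=(G_ZL\varphi)_z+\sum_{x\in Z,\ w\notin Z,\ w\sim x}G_Z(z,x)\varphi_w.\tag{6}$$

For $D\subset\mathbb T$ define
$$u^D=\sup_{Z\subset D\ \text{finite}}G_Zh,\qquad S^D=\{x:u^D_x>0\}.\tag{7}$$
We omit the superscript when $D=\mathbb T$. This is a form of the least action principle [7,8]. By Eq. (6), every nonnegative $\varphi$ with $L\varphi\ge h$ on $D$ (a *supersolution*) dominates $u^D$. For finite $D$, Eq. (1) on $D$ with zero exterior values has a unique solution, since $L_D$ is positive definite. That solution equals $G_Zh$ with $Z$ its support, so it is $u^D$. Monotone limits then give the following properties for general $D$.

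**(P1)** The function $u^D$ increases with $D$ and $h$, and solves Eq. (1) on $D$. In particular $h_x\le cu^D_x$ there.

**(P2)** On $D'\subset D$, $u^D$ equals $u^{D'}$ computed with the neighboring exterior values of $u^D$ added to $h$.

**(P3)** For $a\ge0$, whenever the potentials are finite,
$$G_{S^D(h)}a\le u^D(h+a)-u^D(h)\le G_{S^D(h+a)}a.$$
With (P2), this gives $u^D_x\le u_x^{D\setminus v}+u^D_vb^{-d(x,v)}$.

**(P4)** If $h_w+\sum_{k\sim w}u_k^{\mathbb T\setminus Z}\le0$ for all $w\in Z$, then $u=u^{\mathbb T\setminus Z}$, because the latter is a supersolution.

**(P5)** The sum of $u^D$ over any $n$ nodes is $\sqrt n/\gamma$-Lipschitz in $h$ for the $\ell^2$ norm.

To see that $u$ is finite, note that $p^t$ increases with $t$, so $p^t_x(Lp^t)_x\le p^t_xh_x$. If $\sigma$ is the standard deviation of $p^t_x$, Eq. (3) gives $\gamma\sigma^2\le\sigma-m\,\mathbb Ep^t_x$. The limit of $p^t$ is a supersolution, and hence
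$$(\mathbb Eu_x^2)^{1/2}\le\frac1\gamma+\frac1{4\gamma m}.\tag{8}$$
By (P5), $u_x$ has a Gaussian tail.

Put $y=u_i-u_j$ and $y^{(t)}=u^{B_t}_i-u^{B_t}_j$. Equation (2) is dynamic programming for the problem constrained only at nodes of $B_t$, so its output is $y^{(t)}$. Appendix D shows that
$$\Delta_{\rm opt}(t)=\mathbb E\operatorname{Var}(y\mid h_{B_t}),\qquad\Delta_{\rm MP}(t)=\mathbb E(y-y^{(t)})^2.\tag{9}$$

### B. Conditioning on saturated paths

Let $P$ be the union of the paths from a node $o$ to nodes $x$ and $x'$, possibly equal. For $\alpha,\beta\in\{0,1\}$ put
$$f(Z)=G_Z(o,x)^\alpha\,G_Z(o,x')^\beta,$$
where $G^0$ means the indicator of $G>0$. The *block* $T_s$ of $s\in P$ consists of the nodes whose nearest point in $P$ is $s$. For $D\supset P$, let $W=f(S^D)$ and $\mathbb P_W(A)=\mathbb E[W;A]/\mathbb EW$.

**Lemma 1.** *There are $C,\theta>0$, independent of $P$, $D$ and $v\in P$, and locally uniform in $m$, with the following properties.*

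*(a) If $A$ is determined by $h$ on $T_v$, or is an increasing event of $u$ on $T_v$, then $\mathbb P_W(A)\le C\,\mathbb P(A)^\theta$.*

*(b) $\mathbb EW\le C\,\mathbb Ef(S^{D\setminus T_v}\cup\{v\})$.*

The proof is in Appendix A. By (a), every $u_w$ and $|h_w|$ has a uniform Gaussian tail under $\mathbb P_W$.

### C. Response rates

For $k=0,1,2$ and $d(o,x)=n$, let $z_k(n)=\mathbb EG_S(o,x)^k$. Equations (4) and (5) and Harris' inequality give $z_k(n+n')\ge z_k(n)z_k(n')$.

For the reverse inequality, apply Lemma 1(b) at an interior node of the path. The two sides become independent and their saturated sets lie in $S$. Hence $z_k(n+n'+2)\le Cz_k(n)z_k(n')$, and so $z_k(n+n')\asymp z_k(n)z_k(n')$. Fekete's lemma now yields positive numbers $\lambda_k$ with
$$b^nz_k(n)\asymp\lambda_k^n.\tag{10}$$
Thus $\lambda_0$ is the branching ratio of saturated paths. The rates $\lambda_1$ and $\lambda_2$ describe the total response and total squared response to distant capacities. Equation (4) gives
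$$\lambda_1\ge\lambda_0/c,\qquad\lambda_2\le\lambda_1/b.\tag{11}$$
Moreover, (P3) gives $\sum_xG_S(o,x)\le(2/m)\,u_o(h+m/2)$, which has finite mean by Eq. (8). Therefore $\lambda_1<1$.

Suppose $x$ and $x'$ are at distance $n$ from $o$, and their paths separate at distance $s$. The same two arguments, applied at the branch point, give
$$\mathbb Ef(S)\asymp z_{\alpha+\beta}(s)\,z_\alpha(n-s)\,z_\beta(n-s).\tag{12}$$
The number of such pairs is of order $b^{2n-s}$. Consequently
$$\mathbb E\Big(\sum_{d(o,x)=n}G_S(o,x)\Big)^2\asymp V_n\equiv\sum_{s=0}^n\lambda_2^s\lambda_1^{2(n-s)}.\tag{13}$$

Lower bounds require the response to be visible from within $B_t$. Let $\Gamma$ be the component of $\mathbb T\setminus j$ containing $i$. Put $\Gamma_t=\Gamma\cap B_t$ and $G_t=G_{S^{\Gamma_t}}$. Appendix B proves the following.

**Lemma 2.** *For $x,x'\in\Gamma$ with $|x|=|x'|=t$,*
$$\mathbb E[G_t(i,x)G_t(i,x')]\ge C^{-1}\,\mathbb E[G_S(i,x)G_S(i,x')].$$

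## IV. THE LOWER BOUND

**Theorem 1.** *For every $c\ge3$ and $m>0$, $\ \Delta_{\rm opt}(t)\asymp\lambda_2^t$.*

*Proof.* Take $n>t$ and $Z=S^{B_n}$. The function $y^{(n)}$ is Lipschitz, and almost everywhere
$$\partial y^{(n)}/\partial h_w=G_Z(i,w)-G_Z(j,w).$$
The conditional Poincaré inequality and Eq. (10) bound $\mathbb E\operatorname{Var}(y^{(n)}\mid h_{B_t})$ by $C\sum_{s>t}\lambda_2^s\le C\lambda_2^t$.

For each $x\in\Gamma$ with $|x|=t$, choose a child $x^+$. Equation (5) gives $G_Z(j,x^+)\le G_Z(i,x^+)/b$. A node with positive $h$ is saturated, so
$$\frac{\partial y^{(n)}}{\partial h_{x^+}}\ge\frac1{2c}\,G_t(i,x)\,\mathbf 1\{h_{x^+}>0\}.$$
Given $h_{B_t}$, the variables $h_{x^+}+m$ are orthonormal. Gaussian integration by parts identifies their covariances with $y^{(n)}$ as the conditional means of these derivatives. Bessel's inequality gives
$$\operatorname{Var}(y^{(n)}\mid h_{B_t})\ge C^{-1}\sum_xG_t(i,x)^2.$$
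By Lemma 2, the right side has mean at least $C^{-1}\lambda_2^t$. Finally, $y^{(n)}\to y$ in $L^2$. ∎

## V. THE MESSAGE-PASSING ALGORITHM

Zero initial messages treat every unseen node as an unlimited supplier. The resulting errors in the potentials all have the same sign, so they can add coherently.

**Theorem 2.** *For every $c\ge3$ and $m>0$, $\ \Delta_{\rm MP}(t)\asymp V_t$. Hence*
$$\frac{\Delta_{\rm MP}(t)}{\Delta_{\rm opt}(t)}\asymp\begin{cases}1,&\lambda_1^2<\lambda_2,\\ t+1,&\lambda_1^2=\lambda_2,\\ (\lambda_1^2/\lambda_2)^t,&\lambda_1^2>\lambda_2.\end{cases}$$

*Proof.* Apply Eq. (6) to $u$ with $Z=S\cap B_t$. Since $G_Zh\le u^{B_t}$, for $o\in\{i,j\}$ we obtain
$$0\le u_o-u_o^{B_t}\le c\sum_{|w|=t+1}G_S(o,w)u_w.$$
The distance $d(o,w)$ is $t+1$ or $t+2$; treat the two groups separately. After squaring, Lemma 1(a) removes the factors $u_wu_{w'}$ at constant cost. Equation (13) gives the upper bound.

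For the lower bound, fix a large $K$ and consider the event
$$h_j+\sum_{k\sim j,\,k\ne i}u_k^{\mathbb T\setminus j}\le-K.$$
It has positive probability and is independent of $h_\Gamma$. If also $u_i^\Gamma\le K$, then $u_j=0$ by (P4). Equation (6), with $Z=S^{\Gamma_t}$, then gives
$$y-y^{(t)}=u_i^\Gamma-u_i^{\Gamma_t}\ge\frac1c\sum_{x\in\Gamma,\,|x|=t}G_t(i,x)\,\mathbf 1\{h_{x^+}\ge1\}.$$
Expand the square and put $W=G_t(i,x)G_t(i,x')$. Under $\mathbb P_W$, the variables $h_{x^+}$ and $h_{x'^+}$ keep their original law. Lemma 1(a) makes $\mathbb P_W(u_i>K)$ uniformly small. For large $K$ we therefore have
$$\mathbb P_W(h_{x^+}\ge1,\ h_{x'^+}\ge1,\ u_i^\Gamma\le K)\ge\tfrac12\,\mathbb P(h_o\ge1)^2.$$
Summing over $x,x'$ with Lemma 2 and Eq. (12) gives $\Delta_{\rm MP}(t)\ge C^{-1}V_t$. ∎

Let $t_{\rm MP}(\delta)$ and $t_{\rm opt}(\delta)$ be the least numbers of rounds giving error at most $\delta$. When $\lambda_1^2<\lambda_2$, their difference is bounded uniformly in $\delta$. In general, the available speedup is
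$$\kappa(m)\equiv\lim_{\delta\to0}\frac{t_{\rm MP}(\delta)}{t_{\rm opt}(\delta)}=\frac{\ln\lambda_2}{\ln\max(\lambda_1^2,\lambda_2)}.\tag{14}$$

*Price iteration.* This algorithm never has the optimal rate. By (P4), with positive probability $h\ge1$ on $\Gamma_R$ and $u=0$ on its exterior boundary. On this event $p^t$ also vanishes on that boundary, and inside $\Gamma_R$ we have $u-p^t=(\mathcal A_R/c)^tu$, where $\mathcal A_R$ is the adjacency matrix of $\Gamma_R$. Since $u\ge1/c$ there, we may bound $u$ below by a multiple of the Perron vector. The Perron eigenvalue tends to $2\sqrt b$ as $R\to\infty$. Thus, for every $m>0$,
$$\liminf_{t\to\infty}\Delta_{\rm price}(t)^{1/t}\ge\frac{4b}{c^2}>\frac1b>\lambda_2.$$

## VI. THE OPTIMALITY TRANSITION

Let $m_p$ be the supremum of those $m$ for which $S$ has an infinite cluster with positive probability. Define
$$m_-=\inf\{m:\lambda_1^2\le\lambda_2\},\qquad m_+=\sup\{m:\lambda_1^2\ge\lambda_2\}.$$

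**Theorem 3.** *For every $c\ge3$, the rates $\lambda_k$ are continuous in $m>0$, and*
$$\frac bc\,\lambda_0\le\frac{\lambda_1^2}{\lambda_2}<\lambda_0,\qquad 0<m_-\le m_+<m_p<\infty.\tag{15}$$
*For $c=3$, all three thresholds lie in $[0.25,1.67]$. As $c\to\infty$, each equals $\sqrt{2\ln c}+o(1)$.*

Thus $\kappa$ equals 1 on a half-line and exceeds 1 for small $m$, so it is not analytic. At every crossing of $\lambda_1^2$ and $\lambda_2$, the branching ratio satisfies $1<\lambda_0\le c/(c-1)$. The proof occupies the rest of this section.

### A. Unsaturated nodes

Let $q=\mathbb P(u_x=0)$ and $Y_x=\sum_{k\sim x}u_k^{\mathbb T\setminus x}$, which is independent of $\Lambda_x$. By (P2) and (P4), $u_x=0$ exactly when $\Lambda_x\ge Y_x$, and $r_x=(\Lambda_x-Y_x)^+$.

Couple different means by a common shift. Then $Y_x$ is finite and convex in $m$, hence continuous. At any fixed $m$, almost surely $\Lambda_x\ne Y_x$ for all $x$. Dominated convergence in the walk sums shows that each $z_k(n)$ is continuous. Since Eq. (10) is locally uniform in $m$, each $\lambda_k$ is continuous too.

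Let $H$ be the standard Gaussian upper tail, and put
$$J(\xi)=\int_\xi^\infty H=\frac{e^{-\xi^2/2}}{\sqrt{2\pi}}-\xi H(\xi).$$
Since $\mathbb Er_x=m$, we have $m=\mathbb EJ(Y_x-m)$, while $q=\mathbb EH(Y_x-m)$. The function $J\circ H^{-1}$ is convex because the Mills ratio is decreasing. Jensen's inequality gives
$$J(H^{-1}(q))\le m.\tag{16}$$
The high connectivity formula of [1] is therefore an upper bound on $q$ at every connectivity.

Next, root the tree at $o$. Let $\sigma_x$ be the diagonal Green function at $x$ of the part of $S$ consisting of $x$ and its descendants, and let $\bar\sigma=\mathbb E\sigma_x$ for $x\ne o$. By Eq. (5), $G_S(o,x)$ is the product of the $\sigma$'s along the path. Harris' inequality gives $\lambda_1\ge b\bar\sigma$. Also
$$\sigma_x=\frac{\mathbf 1\{x\in S\}}{c-\sum_{k\ \text{child of}\ x}\sigma_k}.$$
The inequalities of Harris and Jensen yield $\bar\sigma\ge(1-q)/(c-b\bar\sigma)$. As $b\bar\sigma\le\lambda_1<1$, this implies
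$$(1-\lambda_1)(b-\lambda_1)\le bq.\tag{17}$$
Together with Eq. (11), we obtain
$$q<(1-b^{-1})(1-b^{-2})\ \Longrightarrow\ \lambda_1>1/b\ \Longrightarrow\ \lambda_1^2>\lambda_2.\tag{18}$$
By Eq. (16), $q\to0$ as $m\to0$, so $m_->0$. For $c=3$, the values $H(0.32)<3/8$ and $J(0.32)>0.25$ give $m_-\ge0.25$.

### B. Percolation

The lower bound on $\lambda_1^2/\lambda_2$ in Eq. (15) follows from Eq. (11). Cauchy–Schwarz gives $\lambda_1^2\le\lambda_0\lambda_2$, and Appendix C shows that this is strict.

If the cluster of $o$ in $S$ is infinite, its clusters $Z$ in $S^D$, for finite $D$, are arbitrarily large. Each satisfies $\sum_Zh=\sum_ZLu^D>0$. For a given set of $k$ nodes, this event has probability at most $e^{-m^2k/2}$.

A connected set of $k$ nodes has $(b-1)k+2$ exterior neighbors. In independent site percolation of density $1/b$, the probabilities of the possible clusters of $o$ sum to at most 1. Hence at most $C[b^b/(b-1)^{b-1}]^k$ such sets contain $o$. A union bound gives
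$$m_p\le\sqrt{2\ln\frac{b^b}{(b-1)^{b-1}}}\le\sqrt{2\ln(eb)}.\tag{19}$$
For $c=3$ the middle expression is below $1.67$.

If $\lambda_0>1$, Eqs. (10) and (12) show that the number of saturated paths of length $n$ from $o$ has mean of order $\lambda_0^n$ and second moment $O(\lambda_0^{2n})$. The second moment method then gives percolation. Thus $\lambda_0\le1$ for $m>m_p$, and by continuity also at $m_p$, which is positive by Eq. (18). The strict inequality gives $\lambda_1^2<\lambda_2$ throughout $[m_p,\infty)$. Continuity now yields $m_-\le m_+<m_p$.

### C. The high connectivity limit

Nodes with $h_x>0$ are saturated, so $q\le1-H(m)$. Condition (18) therefore holds whenever $H(m)\ge2/b$. For large $c$,
$$m_-\ge H^{-1}(2/b)=\sqrt{2\ln c}-o(1).$$
With Eq. (19), this completes the proof of Theorem 3. ∎

## VII. THE LOW CAPACITY LIMIT

In this section constants depend only on $c$.

**Theorem 4.** *For fixed $c\ge3$, as $m\to0$,*
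$$\lambda_2\to\frac1{c-1},\qquad1-\lambda_1\asymp m\sqrt{\ln(1/m)},\qquad\kappa(m)\asymp\frac1{m\sqrt{\ln(1/m)}}.$$

The optimal convergence rate thus stays positive at the boundary of feasibility, while the rate of message passing vanishes.

*Proof.* By (P5), $\Lambda_x-Y_x$ is $C$-Lipschitz. Gaussian isoperimetry gives $\mathbb P(r_x>s)\le H(H^{-1}(q)+s/C)$ for $s\ge0$. Integration yields $m\le CJ(H^{-1}(q))$. With Eq. (16) and $J(\xi)\sim H(\xi)/\xi$, we find
$$q\asymp m\sqrt{\ln(1/m)}.\tag{20}$$
Equation (17) now gives the upper bound on $1-\lambda_1$. Since $\lambda_0\le b$, we have $\lambda_1^2/b\le\lambda_2\le\lambda_1/b$, and so $\lambda_2\to1/b$.

For the lower bound on $1-\lambda_1$, let primes refer to the field $h+m/2$, and put $v=u'-u\ge0$. Then $Lv=m/2+r'-r$ and $vr'=0$. Also $v_x=0$ with probability at least $q'$. Cauchy–Schwarz and Eq. (3) give
$$\gamma q'(\mathbb Ev_x)^2\le\gamma\operatorname{Var}v_x\le\frac m2\,\mathbb Ev_x,$$
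so $\mathbb Ev_x\le m/(2\gamma q')$.

Put $\psi=1+2v/m$ and $M=1+2/(\gamma q')$. By (P5) and Gaussian concentration, the average of $\psi$ over any $n$ given nodes exceeds $M$ with probability at most $\exp[-nm^2/(32q'^2)]$.

Run a simple random walk $X$ from $o$ until it leaves $S$ or reaches distance $n$. Let $\pi(x)$ be the probability that it stops at a given $x$ at distance $n$. Then $\pi(x)\le1/(cb^{n-1})$. Since $L\psi\ge1$ on $S$, the process
$$\psi(X_k)\exp\sum_{l<k}\frac1{c\,\psi(X_l)}$$
is a supermartingale up to the stopping time.

Before reaching $x$, the walk visits all $n$ earlier nodes of the path to $x$. If their average $\psi$ is at most $M$, the exponent is at least $n/(cM)$. Use optional stopping for these $x$ and the concentration bound for the others. This gives
$$\mathbb E\sum_x\pi(x)\le e^{-n/(cM)}\,\mathbb E\psi_o+e^{-nm^2/(32q'^2)}.$$
Finally, $G_S(o,x)\le\sum_{x'}\pi(x')G_{\mathbb T}(x',x)$, and the sum of $G_{\mathbb T}(x',x)$ over $x$ in the sphere is at most $2g$. Therefore
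$$-\ln\lambda_1\ge\min\Big\{\frac1{cM},\ \frac{m^2}{32q'^2}\Big\}\ge C^{-1}m\sqrt{\ln(1/m)},$$
by Eq. (20) at mean $m/2$. Equation (14) completes the proof. ∎

## VIII. UNKNOWN AVERAGE CAPACITY

Message passing does not use the value of $m$. This does not account for its slowness.

**Theorem 5.** *For each $c\ge3$ there is a family of $t$-round algorithms, independent of $m$, with error $O(\lambda_2^t)$ at every $m>0$.*

*Proof.* Let $\hat m$ be the larger of $1/t$ and the average capacity of the $2b^t$ nodes at depth $t$. Keep the capacities in $B_{t-1}$. Replace all others in the infinite tree by $m'$ plus fresh standard Gaussians, and call the resulting current $\tilde y(m')$. The algorithm outputs $\tilde y(\hat m)$, or zero if the neighborhood of the link is not a tree.

The estimate $\hat m$ is independent of the family $\tilde y(\cdot)$, and $\mathbb E(\hat m-m)^2\le b^{-t}$ for $t\ge1/m$. Since $\tilde y(m)$ and $y$ are conditionally independent copies,
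$$\mathbb E(\tilde y(m)-y)^2=2\Delta_{\rm opt}(t-1).$$

By Theorem 3 and $\lambda_0\le b$, we can choose $\eta\in(0,m)$ such that $\max(\lambda_1^2,\lambda_2)$ at mean $m-\eta$ is less than $b\lambda_2(m)<1$. For $m'\ge m-\eta$, (P3) gives
$$|\tilde y(m')-\tilde y(m)|\le|m'-m|\sum_{|x|\ge t}\big[G_{\tilde S}(i,x)+G_{\tilde S}(j,x)\big],$$
where $\tilde S$ is a saturated set with the law at mean $m-\eta$. By Eq. (13) and Minkowski's inequality, the sum has second moment $O((b\lambda_2)^t)$. This case thus contributes $O(\lambda_2^t)$.

The event $\hat m<m-\eta$ has probability at most $e^{-\eta^2b^t}$. Since $\hat m\ge1/t$, Eq. (8) bounds its contribution to $\mathbb E(\tilde y(\hat m)-\tilde y(m))^2$ by $Ct^2e^{-\eta^2b^t}$. ∎

## IX. CONCLUSION

For quadratic cost and Gaussian capacities, we have determined how far the convergence of the recursion in [1] can be improved. Throughout the nonpercolating phase, and somewhat beyond it, only a bounded number of rounds can be saved. Near the boundary of feasibility, the speedup diverges with the order given in Theorem 4.

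We have not proved that $m_-=m_+$. Nor do we identify the transition with the numerical cusp near $m=0.45$ in [1,2], which concerns the average energy rather than the mean square error. Our upper bounds allow messages of unrestricted size. Whether the two-parameter messages of [1] can attain $\lambda_2^t$ remains open.

## APPENDIX A: PROOF OF LEMMA 1

At most three nodes of $P$ lie at any given distance from a node of $P$. All constants below are locally uniform in $m$.

*Trimming a block.* Suppose $P\subset Z$. Let $Z'$ result from deleting nodes of $T_s$ at distance greater than $\rho\ge0$ from $s$. Then
$$f(Z)\le(1+b^{-\rho})^2f(Z').\tag{A1}$$
Indeed, apply Eq. (5) to each path at its node $v$ nearest to $s$. Only the middle factor changes, and it remains at least $1/c$. Every lost walk reaches distance $\rho+1$ from $v$. Such walks have total weight at most $gb^{-\rho-1}\le b^{-\rho}/c$.

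*Shifting the field.* For $\Phi\ge0$ and a deterministic, finitely supported $a\ge0$, the Gaussian change of variables gives
$$\mathbb E[\Phi(h+a);\ a\cdot h\le M]\le e^{M+m\|a\|_1+\|a\|_2^2/2}\,\mathbb E\Phi(h).\tag{A2}$$

*Removing a block.* Fix $v\in P$, an integer $\ell\ge1$ and $U\ge1$. Let $I$ and $I'$ be the nodes of $P$ at distance less than $\ell$ and equal to $\ell$ from $v$, respectively. Put
$$\Phi(h)=f(S^{D\setminus T_v}(h)\cup I),\qquad a=Ub^{1-\ell}\,\mathbf 1_{I'}.$$
Let $\mathcal E$ be the event that $u\le U$ on $I\cup I'$.

On $\mathcal E$, (P3) shows that removing $T_v$ lowers the potential at nodes of $P$ at distance $\ell-1$ by at most $Ub^{1-\ell}$. By (P2), adding $a$ compensates for this loss on every branch starting at $I'$. These branches contain all blocks of $P\setminus I$. Trimming the blocks of $I$ with $\rho=0$ gives
$$W\le4^{|I|}\Phi(h+a)\quad\text{on }\mathcal E.$$
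On $\mathcal E$ we also have $h\le cU$ on $I'$. Both $\Phi(h+a)$ and $h_{I'}$ are independent of $h_{T_v}$. For any event $A$ determined by $h_{T_v}$, Eq. (A2) therefore gives
$$\mathbb E[W;A\cap\mathcal E]\le4^{3\ell}e^{Cb^{-\ell}U^2}\,\mathbb P(A)\,\mathbb E\Phi,\tag{A3}$$
with $C$ independent of $\ell$. Conversely, $W\ge\Phi\,\mathbf 1\{h>0\text{ on }I\}$. Harris' inequality gives
$$\mathbb E\Phi\le\mathbb P(h_o>0)^{-3\ell}\,\mathbb EW.\tag{A4}$$

*Bounding the potentials.* For $s\in P$ put
$$\zeta_s=\Big(h_s+\sum_{k\sim s}u_k^{\mathbb T\setminus P}\Big)^+,$$
and set $\zeta=0$ off $P$. Each $\zeta_s$ depends only on $h_{T_s}$, and $\mathbb P(\zeta_s\ge n)\le Ce^{-\epsilon n^2}$. The function $u^{\mathbb T\setminus P}+G_{\mathbb T}\zeta$ is a supersolution. Hence
$$u_s\le\sum_{s'\in P}b^{-d(s,s')}\zeta_{s'},\qquad s\in P.\tag{A5}$$

Fix $v_0\in P$ and let $X=\max_{s\in P}[\zeta_s-d(s,v_0)]$. Suppose the maximum is attained at $v$, with $n\le\zeta_v<n+1$ for an integer $n$. Then $\zeta_s\le n+1+d(s,v)$ for all $s\in P$. By Eq. (A5), the event $\mathcal E$ at $v$ holds with $U=C(n+1+\ell)$.

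Choose a constant $\ell$ so large that the exponent in Eq. (A3) is at most $\epsilon n^2/2+C$. Apply Eqs. (A3) and (A4) with $A=\{\zeta_v\ge n\}$. For $\tau\ge1$,
$$\mathbb P_W(X>\tau)\le C\sum_{v\in P}\ \sum_{n>\tau-1+d(v,v_0)}e^{-\epsilon n^2/2}\le Ce^{-\epsilon'\tau^2}.$$

On $\{X\le\tau\}$, the event $\mathcal E$ at $v_0$ holds with $\ell=1$ and $U=C\tau$. Choosing $\tau$ with $\mathbb P_W(X>\tau)\le1/2$, and taking $A$ to be the whole space in Eq. (A3), proves (b). For $A$ determined by $h_{T_{v_0}}$, we get
$$\mathbb P_W(A)\le Ce^{-\epsilon'\tau^2}+Ce^{C\tau^2}\,\mathbb P(A).\tag{A6}$$
Optimizing $\tau$ proves the first case of (a).

Now let $A$ be an increasing event of $u$ on $T_{v_0}$. Let $\bar u$ be the solution on this block with the value at $v_0$ fixed to $U$. It depends only on $h$ in $T_{v_0}\setminus v_0$. On $\mathcal E$ we have $u\le\bar u$ on the block, while $h_{v_0}\ge cU$ implies $u\ge\bar u$. Thus
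$$\mathbb P(\bar u\in A)\le\frac{\mathbb P(A)}{\mathbb P(h_{v_0}\ge cU)}\le Ce^{CU^2}\,\mathbb P(A).$$
Applying Eq. (A3) to $\{\bar u\in A\}$ gives Eq. (A6) again, with a larger constant. ∎

## APPENDIX B: PROOF OF LEMMA 2

Take $o=i$, $\alpha=\beta=1$ and $W=f(S)$. We compensate for truncation by a shift of $h$ whose cost is bounded.

Set $\delta_i=0$, and $\delta_s=t-|s|$ for the other $s\in P$. Since $\lambda_1<1$, there is $\epsilon\in(0,1)$ with $b^{5\epsilon}\lambda_1^{1-\epsilon}\le1$. Put $\rho_s=\lfloor\epsilon\delta_s\rfloor$. Each value of $\delta_s$ occurs at most three times. Hence $\sum_sb^{-\theta\rho_s}$ is bounded independently of $t$ for every fixed $\theta>0$.

Let $D_s$ and $Q_s$ be the parts of $T_s$ within distances $\delta_s$ and $\rho_s$ of $s$. Their unions satisfy $P\subset Q\subset D\subset\Gamma_t$. For $w$ in the exterior boundary $\partial D$, let $w^-$ be its neighbor in $D$ and $w^*$ its nearest node in $Q$. Define
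$$R_s=c^2\sum_{w\in\partial D\cap T_s}G_{S\cap T_s}(w^*,w)\,u_w.$$
This is an increasing function of $u$ on $T_s$. Equation (10) and Lemma 1(a) give
$$\mathbb ER_s\le Cb^{\rho_s}\lambda_1^{\delta_s-\rho_s}\le Cb^{-4\rho_s}.$$

By Markov's inequality, each of the conditions
$$R_s\le Kb^{-3\rho_s},\qquad\sum_{z\in Q_s}u_z\le Kb^{2\rho_s}\tag{B1}$$
fails with probability at most $Cb^{-\rho_s}/K$. Apply Lemma 1(a) and sum over $s$. For a large constant $K$, all these conditions hold with $\mathbb P_W$-probability at least $1/2$.

Put $a=Kb^{-3\rho_s}$ on $Q_s$ and $a=0$ elsewhere. Then $\|a\|_1$ and $\|a\|_2$ are bounded. Under (B1), $a\cdot h\le c\,a\cdot u\le C$.

For $z\in S\cap Q$, Eqs. (5) and (6) give, under (B1),
$$0<u_z=(G_{S\cap D}h)_z+\sum_{w\in\partial D}G_{S\cap D}(z,w^-)u_w\le\big(G_{S\cap D}(h+a)\big)_z.$$
Here we factored each boundary term at $w^*$, bounding it by $c^2G_{S\cap D}(z,w^*)G_{S\cap T_s}(w^*,w)u_w$. By Eq. (7), $S\cap Q\subset S^D(h+a)$.

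Repeated use of Eq. (A1) gives $f(S)\le Cf(S\cap Q)$. Therefore, by Eq. (A2),
$$\tfrac12\,\mathbb EW\le C\,\mathbb E[f(S^D(h+a));\ a\cdot h\le C]\le C\,\mathbb Ef(S^D)\le C\,\mathbb Ef(S^{\Gamma_t}).\qquad∎$$

## APPENDIX C: THE STRICT INEQUALITY

Let $P$ be a path of length $n$ from $o$ to $x$. Let $D$ be a finite ball containing all nodes within distance 2 of $P$. Put $Z=S^D$ and $W=G_Z(o,x)$.

Use the coordinates $\chi=u^D-r^D$ on $D$, where $r^D=Lu^D-h$. The map $\chi\mapsto h=L_D\chi^+-\chi^-$ is a piecewise linear bijection with Jacobian $\det L_Z$. Equation (5) and Cramer's rule give $W=\mathbf 1\{P\subset Z\}\det L_{Z\setminus P}/\det L_Z$. Under $\mathbb P_W$, the density of $\chi$ is therefore proportional to
$$\mathbf 1\{P\subset Z\}\,\det L_{Z\setminus P}\prod_{w\in D}e^{-(h_w(\chi)+m)^2/2}.$$

For each $s\in P$, choose a neighbor $k_s\notin P$, and condition on all other coordinates. The determinant factorizes over the components of $\mathbb T\setminus P$. Each $h_w$ involves at most one $\chi_{k_s}$. These coordinates are thus conditionally independent. The sign of one of them changes its determinant factor by a ratio in $[b,c]$.

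By Lemma 1(a), with $\mathbb P_W$-probability at least $1/2$, both $|h|$ and $u$ are bounded by a constant at $k_s$ and its neighbors. In that case the Gaussian factors in the conditional density have bounded parameters. Each sign of $\chi_{k_s}$ then has conditional probability at least some $\eta>0$.

Adding $k_s$ to $Z$ lowers $1/G_Z(s,s)\le c$ by at least $1/c$. By Eq. (5), it raises $\ln W$ by at least $c^{-2}$. Bessel's inequality for the conditionally independent signs gives $\operatorname{Var}_W(\ln W)\ge\epsilon n$. If $W'$ is an independent copy under $\mathbb P_W$, then
$$\frac{\mathbb P(W>0)\,\mathbb EW^2}{(\mathbb EW)^2}=\mathbb E_W\cosh(\ln W-\ln W')\ge1+\epsilon n.$$
Letting $D\uparrow\mathbb T$ shows that $z_0(n)z_2(n)/z_1(n)^2$ is unbounded. By Eq. (10), $\lambda_0\lambda_2>\lambda_1^2$. ∎

## APPENDIX D: FINITE NETWORKS

Let $\Omega_N$ be the event that the mean capacity is at least $m/2$ and the spectral gap is at least $\gamma/2$. On $\Omega_N$, write the optimal potential as $u^N=\bar u\mathbf 1+v$, with $\sum_xv_x=0$. The identity $u^N\cdot Lu^N=u^N\cdot h$ gives
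$$\frac\gamma2\|v\|^2+\frac{Nm}2\,\bar u\le\|v\|\,\|h\|.$$
Thus $\|v\|\le2\|h\|/\gamma$ and $\bar u\le\|h\|^2/(\gamma mN)$. In particular, $\mathbb E[\|u^N\|^2;\Omega_N]=O(N)$.

Let $U_x$ and $R_x$ be the potential and resource at $x$ for the problem on its radius-$n$ ball with zero exterior values. Set both to zero if the radius-$(n+1)$ ball is not a tree. Then $U,R\ge0$ and $U_xR_x=0$.

On $\mathbb T$, these quantities converge in $L^2$ to $u_x$ and $r_x$. The expected fraction of nodes with a cycle within any fixed distance tends to zero. Hence the residual $e=LU-h-R$ satisfies
$$\lim_{n\to\infty}\limsup_{N\to\infty}N^{-1}\,\mathbb E\|e\|^2=0.$$
On $\Omega_N$,
$$(u^N-U)\cdot L(u^N-U)=-u^N\cdot R-U\cdot r^N-(u^N-U)\cdot e\le\|u^N-U\|\,\|e\|.$$
Off $\Omega_N$, the currents $U_i-U_j$ contribute $o(N)$ to the expected squared error, because their fourth moments are bounded. The local currents $U_i-U_j$ therefore approximate the target in mean square per link, as $N\to\infty$ and then $n\to\infty$.

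On a link with a sufficiently large tree neighborhood, any $t$-round estimate of $U_i-U_j$ has mean square error at least $\mathbb E\operatorname{Var}(U_i-U_j\mid h_{B_t})$. Passing to the limits gives the lower bound in the first identity of Eq. (9). The estimate $\mathbb E[y\mid h_{B_t}]$ attains it.

The same approximation shows that the error of any fixed local rule converges to its error on $\mathbb T$, provided its output is square integrable on each possible neighborhood. This covers message passing, price iteration and the algorithm of Section VIII. ∎
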